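\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\seeapp}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}

\title{Global Optimality and Sharp Last-Iterate Rates for Covariance-Based Entropy Control Without Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
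\maketitle

\begin{abstract}
KL-Cov and Clip-Cov control entropy in reinforcement learning (RL) for language models by restraining selected tokens. Lei and Baehr \cite{lei} state that KL-Cov reaches a stationary point if its penalty is annealed to zero. We prove almost sure convergence to the globally optimal reward with a constant penalty below an explicit threshold. The result concerns tabular softmax policies trained on sampled groups of fixed size, each reused for several gradient steps. It allows every constant learning rate, every deterministic reward, tied optimal responses, and every rule for selecting penalized tokens. For small learning rates $\eta$, the threshold has the best possible order $1/\eta$. The reward gap of the last iterate is $t^{-1}\exp(O(\sqrt{\log\log t}))$ almost surely, and the error term cannot be reduced. For KL-Cov with a unique optimal response and group size $G$, the error probability has the exact upper envelope $\log\log t/(Gt)$. The analysis also covers randomized Clip-Cov and unregularized GRPO with clipping.
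\end{abstract}

\section{Introduction}
\label{sec:intro}
Reasoning language models are commonly trained by sampling a group of responses, scoring them with a verifier, and taking several gradient steps on that group \cite{shao,ppo}. Policy entropy tends to fall quickly during such training. Cui et al.\ \cite{cui} traced the fall to tokens with a large covariance between log-probability and advantage. They proposed to detach the gradients of these tokens (Clip-Cov) or to penalize their movement (KL-Cov).

Lei and Baehr \cite{lei} compared these methods with an entropy bonus in the tabular softmax model. Their central guarantee, Theorem~VII.3, states that KL-Cov converges to a stationary point of the expected reward $J$ when the step size is small and the penalty coefficient tends to zero. The accompanying argument asserts the rate $\min_{t\le T}\|\nabla J(\theta_t)\|^2=O(1/T)$.

Stationarity says little here, because $\nabla J$ vanishes near every deterministic policy, including the worst one. The global theory of stochastic policy gradient \cite{mei24,robertson} does not supply the missing conclusion. It relies on unbiased gradients, whereas token selection, clipping and sample reuse all introduce bias. This paper develops an analysis that uses the signs of the advantages and the conservation of logit sums. Specifically, it:
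\begin{enumerate}
\item Proves almost sure global optimality without annealing, for any constant learning rate and any selection of penalized tokens (Theorem~\ref{thm:global}), and shows that a bound on the penalty is necessary (Proposition~\ref{prop:trap}).
\item Determines the almost sure last-iterate rate, including the order of its fluctuations (Theorem~\ref{thm:rate}). In particular, $\|\nabla J(\theta_t)\|^2=t^{-2+o(1)}$.
\item Finds the exact upper envelopes of the error probability and the entropy when the optimum is unique. Neither depends on the learning rate or the penalty (Theorem~\ref{thm:envelope}).
\end{enumerate}
To our knowledge, the three theorems are new even with the penalty switched off, where they describe GRPO with clipping and sample reuse.

\subsection*{Paper Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} defines the algorithm. Section~\ref{sec:found} collects basic facts about the logits. Section~\ref{sec:level} studies the dynamics relative to one reward value. Section~\ref{sec:main} contains the main results, Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

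\section{Related Work}
\label{sec:related}

\subsection{Softmax Policy Gradient}
With exact gradients, softmax policy gradient converges globally \cite{agarwal} at rate $\Theta(1/t)$ \cite{mei20}. Mei et al.\ \cite{mei24} proved almost sure convergence of the stochastic gradient bandit for any constant learning rate, with an asymptotic $O(\log T/T)$ bound on the averaged gap. Robertson et al.\ \cite{robertson} extended convergence to ties and to finite-horizon Markov decision processes. These two papers are the closest to ours. They allow noisy rewards, which we do not, but they take one unbiased step per sample. We borrow three ideas from them, in Lemma~\ref{lem:explore} and Proposition~\ref{prop:plateau}: exploration is automatic, accumulated drift dominates noise, and optimality propagates backward along the horizon.

\subsection{Clipping and Sample Reuse}
Wang et al.\ \cite{wang} proved a $\Theta(1/T)$ rate for REINFORCE with stale rollouts. Their setting is a bandit with a unique optimum, infinitely many samples and a bounded step size. Dai, Liu and Wen \cite{dai} analyzed stochastic PPO-Clip with a fixed KL regularizer. They reach a neighborhood of the regularized optimum with fixed batches, and that optimum itself with growing batches. Huang et al.\ \cite{huang} obtained polynomial complexity bounds for softmax linear policies, using variants of PPO that approximately solve a sequence of KL-regularized subproblems. Our guarantees are asymptotic and do not imply these finite-time bounds. They give exact optimality for the unregularized reward with as few as two samples per round, and they require no accuracy from the inner loop.

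\subsection{Covariance-Based Entropy Control}
Clip-Cov and KL-Cov are due to \cite{cui}. We study their losses as formulated in \cite[Definitions VI.2 and VI.3]{lei}. We know of no earlier global optimality theorem for either method.

\section{Preliminaries and Notation}
\label{sec:prelim}

\subsection{Reinforcement Learning Formulation}
Let $\Acal$ be a vocabulary of size $K\ge2$, let $\Ycal=\Acal^H$ be the set of responses, and let $r:\Ycal\to\mathbb R$ be nonconstant with maximum $r^*$. A state $s$ is a prefix of length less than $H$, and a \emph{token} is a pair $(s,a)$ with $a\in\Acal$. The parameter $\theta=(z_{s,a})$ defines
\[
\pi_\theta(a|s)=\frac{e^{z_{s,a}}}{Z_s},\qquad Z_s=\sum_{a'}e^{z_{s,a'}},\qquad J(\theta)=\sum_y\pi_\theta(y)r(y).
\]
The probability of a token always means $\pi_\theta(a|s)$, while $\pi_\theta(s)$ is the probability of generating the prefix $s$. Round $t\ge1$ starts from $\pi_t=\pi_{\theta_t}$, where $\theta_1$ is arbitrary. Expectation given the history before round $t$ is written $\E_t$. The error probability and the response entropy are
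\[
\eps_t=\pi_t(r<r^*),\qquad \Hcal_t=-\sum_y\pi_t(y)\log\pi_t(y).
\]
We treat one prompt. Different prompts have disjoint logits, so the results apply to each prompt, with $t$ counting the rounds in which it is drawn.

\subsection{Group Advantages}
Each round draws $G\ge2$ independent responses $y_1,\dots,y_G$ from $\pi_t$ and computes advantages $\hat A_i\in[-1,1]$ from their rewards.

\begin{assumption}[Advantage Signs]
\label{ass:adv}
A response with the largest reward in its group has $\hat A_i\ge0$, and one with the smallest has $\hat A_i\le0$. There is $\gamma>0$ such that $|\hat A_i|\ge\gamma$ whenever the other $G-1$ responses share a reward different from $r(y_i)$.
\end{assumption}

Mean-centered, leave-one-out (RLOO) and standardized (GRPO, with $0/0=0$) advantages all qualify, once a constant scale is absorbed into the learning rate.

\subsection{Covariance-Based Update}
Let $I_s$ index the responses that pass through $s$, and let $a_i$ be the action of $y_i$ there. A round takes $m\ge1$ steps of size $\eta>0$, from $z^0=\theta_t$ to $z^m=\theta_{t+1}$:
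\begin{equation}
\label{eq:update}
z^{j+1}_{s,a}=z^j_{s,a}+\frac\eta G\sum_{i\in I_s}\Bigl[w^j_{i,s}\,\rho^j_{i,s}\,\hat A_i\bigl(\one\{a_i=a\}-\pi^j(a|s)\bigr)-\beta v^j_{i,s}\bigl(\pi^j(a|s)-\pi^0(a|s)\bigr)\Bigr].
\end{equation}
Here $\pi^j$ is the policy with logits $z^j$, $\rho^j_{i,s}=\pi^j(a_i|s)/\pi^0(a_i|s)$, and $\beta\ge0$. This is gradient ascent on the sampled importance-weighted objective, with the penalty $\beta\KL(\pi^0(\cdot|s)\|\pi^j(\cdot|s))$ at selected positions. The weights $w,v\in[0,1]$ may depend arbitrarily on the past, the current group and auxiliary randomness. Call $y_i$ \emph{unmasked} if $w^0_{i,s}=1$ at all its states.

\begin{assumption}[Masking]
\label{ass:mask}
Given the past and the current group, each response is unmasked with probability at least $q>0$.
\end{assumption}

KL-Cov has $w\equiv1$, with $v$ marking the high-covariance tokens. PPO clipping is inactive at $j=0$. Both therefore have $q=1$. Clip-Cov has $\beta=0$, and satisfies the assumption if, for example, its eligible tokens are detached independently with probability bounded away from one.

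Define
\[
D_0=0,\qquad D_{j+1}=D_j+\eta\bigl(e^{2D_j}+\beta(e^{2D_j}-1)\bigr),\qquad D=D_m,\qquad \xi=e^{2D_{m-1}}-1 .
\]

\begin{assumption}[Penalty Size]
\label{ass:beta}
The number $\zeta=(m-1)\beta\xi$ satisfies $\zeta<\gamma\min\{q,1/G\}$.
\end{assumption}

\begin{remark}
\label{rem:beta}
For every $\eta$ and $m$, this holds for all $\beta$ in an interval $[0,\beta_0)$ with $\beta_0>0$. It holds in particular if $m\eta\le1/16$ and $\beta\le\gamma\min\{q,1/G\}/(8m^2\eta)$, since induction then gives $D_j\le2j\eta$ and $\xi\le5m\eta$. A schedule $\beta_t\le\beta$ can be absorbed into $v$. Starting from a later round, our results thus include every annealing schedule $\beta_t\to0$.
\end{remark}

The three assumptions are in force except in Proposition~\ref{prop:trap}. Positive constants $c,C$ may change from line to line. They depend only on $K,H,r,G,m,\eta,\beta,\gamma,q$ and on any subscripts.

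\section{Foundations of Logit Dynamics}
\label{sec:found}

\subsection{Change Over One Round}
For $B\subseteq\Acal$, write $z_{s,B}=\sum_{a\in B}z_{s,a}$. Let $\Delta$ denote the change over a round.

\begin{lemma}[One-Round Update]
\label{lem:round}
Every logit satisfies $|\Delta z_{s,a}|\le D$, and a group with constant reward leaves $\theta$ unchanged. With $b=\pi_t(B|s)$,
\begin{equation}
\label{eq:set}
\Delta z_{s,B}=\frac\eta G\sum_{i\in I_s}\Bigl[\omega_i\hat A_i\bigl(\one\{a_i\in B\}-b\bigr)+\zeta_i\,b(1-b)\Bigr]
\end{equation}
for some $\omega_i\in[w^0_{i,s},\,m(1+\xi)^2]$ and $|\zeta_i|\le\zeta$, which may depend on $s$ and $B$.
\end{lemma}
\seeapp{app:round}

Taking $B=\Acal$ shows that the logit sum at each state is conserved. We also obtain
\begin{gather}
\Bigl|\Delta z_{s,a}-\frac\eta G\bigl(1-\pi_t(a|s)\bigr)\sum_{i:\ y_i\text{ uses }(s,a)}\omega_i\hat A_i\Bigr|\le C\pi_t(a|s),\label{eq:token}\\
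\E_t|\Delta z_{s,B}|+\E_t(\Delta z_{s,B})^2\le C\pi_t(s)\,b(1-b).\label{eq:moment}
\end{gather}
In one round, the log-probability of a token moves by at most $2D$, and that of a nonempty set of responses by at most $L=2HD$.

\subsection{Consequences of Conservation}
A token can gain probability without being sampled, through a decrease of $Z_s$. The next lemma limits this effect, however the likely tokens move.

\begin{lemma}[Control of the Normalizer]
\label{lem:cons}
Let $z_0,\dots,z_j\in\mathbb R^K$ have equal coordinate sums and satisfy $\|z_{i+1}-z_i\|_\infty\le D$. Put $Z_i=\sum_ae^{z_i(a)}$ and $p_i(a)=e^{z_i(a)}/Z_i$. Let $\lambda\ge1$, $\sigma_i\ge0$ and $\sigma=\sum_{i<j}\sigma_i$.
\begin{enumerate}
\item[(i)] If $z_{i+1}(a)-z_i(a)\le\sigma_i$ whenever $p_i(a)\le e^{-\lambda}$, then $\log Z_j\ge\log Z_0-C(\lambda+\sigma)$, and $\log p_j(a)\le\log p_0(a)+C(\lambda+\sigma)$ for every $a$.
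\item[(ii)] If $z_{i+1}(a)-z_i(a)\ge-\sigma_i$ whenever $p_i(a)\le e^{-\lambda}$, then $\log Z_j\le\log Z_0+C(\lambda+\sigma)$.
\end{enumerate}
\end{lemma}
\seeapp{app:cons}

\begin{lemma}[Exploration]
\label{lem:explore}
Almost surely, $\sum_t\pi_t(s)\min_a\pi_t(a|s)=\infty$ for every state $s$.
\end{lemma}
\seeapp{app:explore}

\section{Dynamics Relative to a Reward Level}
\label{sec:level}

\subsection{Active Rounds}
Fix a value $u$ of $r$. A response is \emph{deviant} if its reward differs from $u$, and a round is \emph{active} if its group contains a deviant response. Only active rounds change the policy. Let $\tau_1<\tau_2<\cdots$ be these rounds, with $\tau_0=0$. Let $\pi^{(n)}$ and $\Gcal_n$ be the policy and the history after round $\tau_n$, and put
\[
x_n=\pi^{(n)}(r\ne u)>0,\qquad h_n=\pi^{(n)}(r>u),\qquad W_n=\tau_{n+1}-\tau_n .
\]
We call round $\tau_{n+1}$ \emph{move $n$}. Given $\Gcal_n$, the wait $W_n$ is geometric with success probability $1-(1-x_n)^G\in[x_n,Gx_n]$. Independently of $W_n$, the group of move $n$ consists of $G$ draws from $\pi^{(n)}$ conditioned on being active.

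\begin{definition}[Regular and Effective Moves]
Given $p>0$, a token is \emph{rare} if its probability is at most $p$. Move $n$ is \emph{regular} if its group has exactly one deviant response $y$, this response has $r(y)<u$ and $\pi^{(n)}(y)\ge px_n$, and no other response uses a rare token. A move is \emph{effective} if its first deviant response is unmasked.
\end{definition}

A response uses a rare token with probability at most $HKp$. A union bound over the four ways to be irregular gives
\begin{equation}
\label{eq:irr}
\Pr(\text{move $n$ is irregular}\mid\Gcal_n,W_n)\le G^2x_n+G\frac{h_n}{x_n}+G|\Ycal|p+G^2HKp .
\end{equation}

\subsection{Suppression of Worse Responses}
A single move may increase $x_n$. Over a window, however, repeated negative updates outweigh such increases.

\begin{lemma}[Contraction Over a Window]
\label{lem:window}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p=e^{-\lambda}$ with $\lambda\ge1$, and suppose $p\ell\le1$ and $x_ne^{L\ell}\le p^H$. If $k$ of the moves $n,\dots,n+\ell-1$ are irregular and $f$ are effective, then
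\[
x_j\le e^{C(\lambda+k)}x_i\quad(n\le i\le j\le n+\ell),\qquad x_{n+\ell}\le e^{C(\lambda+k)-cf}x_n .
\]
\item[(b)] For every $\nu\ge1$ there are $\ell$ and $\kappa\in(0,1)$ such that $\E[x_{n+\ell}^\nu|\Gcal_n]\le x_n^\nu/2$ whenever $x_n\le\kappa$ and $h_n\le\kappa x_n$.
\end{enumerate}
\end{lemma}
\seeapp{app:window}

\begin{lemma}[Removal of Worse Responses]
\label{lem:remove}
For every $\delta\in(0,1)$ there are $N$ and $c_\delta>0$ with the following property. If $\pi_t(y)\ge\delta$, then with conditional probability at least $c_\delta$, some $t'\in[t,t+N]$ has $\pi_{t'}(r<r(y))\le\delta$.
\end{lemma}
\seeapp{app:remove}

\subsection{Amplification of Better Responses}
\begin{lemma}[Amplification]
\label{lem:amp}
There is $\Lambda>0$ such that the following holds for every $\kappa\in(0,1)$. If $h_n\ge\kappa x_n$, then with conditional probability at least $c_\kappa x_n^\Lambda$ we have $h_j\ge c_\kappa$ for some $j$ with $0\le j-n\le C_\kappa(1+\log(1/x_n))$.
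\end{lemma}
\seeapp{app:amp}

Since $\Lambda$ does not depend on $\kappa$, we can combine this lemma with Lemma~\ref{lem:window}(b) for an exponent $\nu>\Lambda$.

\section{Convergence and Stability Analysis}
\label{sec:main}

\subsection{Global Optimality}
We first show that the reward distribution settles on one value, and then identify that value.

\begin{proposition}[Concentration of the Reward]
\label{prop:conc}
Almost surely, there is a value $u$ with $\pi_t(r=u)\to1$.
\end{proposition}
\seeapp{app:conc}

\begin{proposition}[No Suboptimal Plateau]
\label{prop:plateau}
For each $u<r^*$, the event $\pi_t(r=u)\to1$ has probability zero.
\end{proposition}
\seeapp{app:plateau}

\begin{theorem}[Global Optimality Without Annealing]
\label{thm:global}
Under Assumptions~\ref{ass:adv}--\ref{ass:beta}, for every $\eta>0$, $m\ge1$, $G\ge2$ and every initialization, the update \eqref{eq:update} satisfies $\eps_t\to0$ and $J(\theta_t)\to r^*$ almost surely.
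\end{theorem}
\begin{proof}
Combine the two propositions, noting that $r$ takes finitely many values.
\end{proof}

\subsection{Last-Iterate Rate}
\begin{theorem}[Sharp Almost Sure Rate]
\label{thm:rate}
Under the same assumptions, almost surely,
\[
c\le\limsup_{t\to\infty}\frac{|\log(t\eps_t)|}{\sqrt{\log\log t}}\le C .
\]
The same holds with $\eps_t$ replaced by $r^*-J(\theta_t)$ or by $\|\nabla J(\theta_t)\|$. The number of suboptimal responses sampled in the first $t$ rounds is almost surely $\Theta(\log t)$.
\end{theorem}
\seeapp{app:rate}

\begin{theorem}[Exact Envelopes for Error and Entropy]
\label{thm:envelope}
Suppose in addition that the optimal response is unique and $q=1$. Then, almost surely,
\[
\limsup_{t\to\infty}\frac{G\,t\,\eps_t}{\log\log t}=1,\qquad
\frac{\Hcal_t}{\eps_t\log t}\to1,\qquad
\limsup_{t\to\infty}\frac{G\,t\,\Hcal_t}{\log t\,\log\log t}=1 .
\]
Without these two additional hypotheses, the first limit superior is still at least $1$.
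\end{theorem}
\seeapp{app:envelope}

In particular, a pathwise $O(1/t)$ bound on the last-iterate gap never holds.

\subsection{Stability Threshold}
Remark~\ref{rem:beta} permits penalties of order $1/\eta$ for small $\eta$. This order cannot be improved.

\begin{proposition}[A Large Penalty Prevents Convergence]
\label{prop:trap}
Take $H=1$, two actions with rewards $1$ and $0$, $G=m=2$, RLOO advantages, $w\equiv1$ and uniform initialization. Penalize exactly one of the two sampled tokens at each step, and let $\eta\le1/4$. If $\beta\le1/(6\eta)$, then $J(\theta_t)\to1$ almost surely. If $\beta\ge15/\eta$, then $J(\theta_t)\le1/2$ for all $t$.
\end{proposition}
\seeapp{app:trap}

\section{Discussion}
\label{sec:disc}

\subsection{Scope}
The results are asymptotic, and they concern tabular policies with deterministic rewards. We do not bound the time before the rate sets in, which can be very long for policy gradient \cite{huang}. We use the exact gradient of the next-token KL divergence. Single-sample surrogates such as $|\log\rho|$ are not covered. Neither is the coordinatewise simplification in \cite[Theorem VI.2]{lei}, which does not conserve logit sums. Our step size is constant, as in the hypotheses of \cite[Theorem VII.3]{lei}; the argument given there uses decaying steps. For large $\eta$, we do not claim that Assumption~\ref{ass:beta} is sharp.

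\subsection{Guidelines for Practice}
Within this model, the results support three conclusions.
\begin{enumerate}
\item \textbf{Annealing is unnecessary.} A fixed penalty below the threshold causes no loss of limiting reward.
\item \textbf{The penalty should be scaled with the step size.} For small steps, a large product $\eta\beta$ can stop learning permanently.
\item \textbf{KL-Cov does not prevent eventual entropy collapse.} With a unique optimum, the entropy envelope is the same as without the penalty.
\end{enumerate}

\section{Conclusion}
\label{sec:concl}
Below an explicit penalty threshold, covariance-based entropy control attains the optimal reward with constant hyperparameters and a fixed group size. Its last iterate converges at rate $1/t$, up to fluctuations whose order we have determined. Open questions include noisy verifiers, shared parameters, and the exact upper envelope when several responses are optimal.

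\appendix[Proofs]
We use three standard facts for adapted processes.
\begin{itemize}
\item \emph{Conditional Borel--Cantelli} \cite{williams}. If $X_t\ge0$, then $\sum_tX_t<\infty$ almost surely on $\{\sum_t\E_tX_{t+1}<\infty\}$. For indicators, the two events agree almost surely.
\item \emph{Martingale strong law} \cite{williams}. A square-integrable martingale is almost surely $o(S_t)$ on the event that $S_t\to\infty$ and its predictable variation is $O(S_t)$.
\item \emph{Robbins--Siegmund} \cite{rs}. If $V_t\ge0$, then $V_t$ has a finite limit almost surely on $\{\sum_t(\E_tV_{t+1}-V_t)_+<\infty\}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:round}}
\label{app:round}
\begin{proof}
If $\|z^j-z^0\|_\infty\le D_j$, every ratio $\pi^j(a|s)/\pi^0(a|s)$ lies in $[e^{-2D_j},e^{2D_j}]$, and \eqref{eq:update} gives $\|z^{j+1}-z^0\|_\infty\le D_{j+1}$. This proves the first claim by induction. A group with constant reward has all $\hat A_i=0$, so $z^j=z^0$ for every $j$.

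For $j<m$, put $b^j=\pi^j(B|s)$; we may assume $0<b<1$. Each of $\rho^j_{i,s}$, $b^j/b$ and $(1-b^j)/(1-b)$ lies in $(0,1+\xi]$ and equals $1$ at $j=0$. Summing the first term of \eqref{eq:update} over $a\in B$ and over $j$ therefore gives $\omega_i$.

The odds of $B$ under $\pi^j$ are $R$ times its odds under $\pi^0$, where $(1+\xi)^{-1}\le R\le1+\xi$. Hence
\[
|b^j-b|=\frac{b(1-b)|R-1|}{1-b+bR}\le\xi\, b(1-b).
\]
The penalty vanishes at $j=0$, which gives $|\zeta_i|\le(m-1)\beta\xi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cons}}
\label{app:cons}
\begin{proof}
Let $M_i=\max_az_i(a)$, so that $M_i\le\log Z_i\le M_i+\log K$. For a threshold $\chi$, conservation gives
\[
F_i:=\sum_a(z_i(a)-\chi)_+=\text{const}+\sum_a(\chi-z_i(a))_+ .
\]

(i) Take $\chi=M_0-K(\lambda+\sigma)$. We claim that $F_i\ge K(\lambda+\sigma)-K\sum_{i'<i}\sigma_{i'}$, which is true for $i=0$. If it holds at $i$, then $F_i\ge K\lambda$, so $M_i\ge\chi+\lambda$. Every coordinate below $\chi$ then has probability at most $e^{-\lambda}$ and rises by at most $\sigma_i$. Thus $F_{i+1}\ge F_i-K\sigma_i$, proving the claim. It follows that $\log Z_i\ge\log Z_0-C(\lambda+\sigma)$ for all $i\le j$.

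For a given $a$, let $i$ be the first index with $p_i(a)>e^{-\lambda}$, or $i=j$ if there is none. Then $z_i(a)\le z_0(a)+\sigma$ and $p_j(a)\le e^\lambda p_i(a)$, which proves the second bound.

(ii) Let $i_0$ be the last index with $M_{i_0}\le M_0$. We may assume $i_0<j$, so that $M_i\ge M_0-D$ for $i\ge i_0$. Take $\chi=M_0-\lambda-2D$. If $i\ge i_0$ and $z_{i+1}(a)<\chi$, then $z_i(a)\le M_i-\lambda$, so this coordinate fell by at most $\sigma_i$. Hence $F_j\le F_{i_0}+K\sigma\le K(\lambda+2D+\sigma)$. Finally, $M_j\le\chi+F_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}
\label{app:explore}
\begin{proof}
Let $\mu_t$ be the smallest logit at $s$ in round $t$. Its absolute change is at most the sum of $|\Delta z_{s,a}|$ over the actions with $z_{s,a}\le\mu_t+2D$. By \eqref{eq:moment},
\[
\E_t|\mu_{t+1}-\mu_t|\le C\pi_t(s)\min_a\pi_t(a|s).
\]
On the event that the right side is summable, $\mu_t$ is almost surely bounded. By conservation, all logits at $s$ are then bounded. So $\min_a\pi_t(a|s)$ stays away from zero, and $\sum_t\pi_t(s)<\infty$.

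Thus $\sum_t\pi_t(s)=\infty$ implies the assertion at $s$, and hence $\sum_t\pi_t(sa)=\infty$ for every $a$. Induct from the empty prefix.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}
\label{app:window}
\begin{proof}
(a) In a regular move, only the deviant response can use a rare token, and its advantage is at most $-\gamma$. By \eqref{eq:token}, the logit of a rare token rises by at most $Cp$. In an irregular move it rises by at most $D$. Lemma~\ref{lem:cons}(i) therefore applies at every state and on every subwindow, with $\sigma\le C+Dk$. Multiplying its bounds along responses proves the first inequality.

If $f\le k$, the second inequality follows by enlarging $C$. Otherwise, some $y$ is the deviant response in at least $(f-k)/|\Ycal|$ moves that are both regular and effective. Let $j$ be the last of these.

Since $\pi^{(n)}(y)\le x_n$, some token of $y$ starts with probability at most $x_n^{1/H}\le pe^{-2D\ell}$. This token stays rare throughout the window. In each of the moves just counted, \eqref{eq:token} shows that its logit changes by at most $Cp-\eta\gamma/(2G)$. Its total change from $\pi^{(n)}$ to $\pi^{(j)}$ is thus at most $C(1+k)-cf$. Apply Lemma~\ref{lem:cons}(i) to its normalizer and to the other tokens of $y$ to obtain
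\[
\pi^{(j)}(y)\le e^{C(\lambda+k)-cf}x_n .
\]
Regularity gives $x_j\le e^\lambda\pi^{(j)}(y)$. The first inequality carries this bound from $j$ to $n+\ell$.

(b) For $\ell\ge3$, take $p=1/\ell$ and $\kappa=p^He^{-2L\ell}$. Then (a) applies, and both $x_j$ and $h_j/x_j$ are at most $p$ throughout the window. Conditionally on the past, each move is irregular with probability at most $C/\ell$, by \eqref{eq:irr}, and effective with probability at least $q$. Iterated conditioning gives
\[
\E[e^{2\nu Ck}|\Gcal_n]\le(1+C_\nu/\ell)^\ell\le e^{C_\nu},\qquad
\E[e^{-2\nu cf}|\Gcal_n]\le\bigl(1-q+qe^{-2\nu c}\bigr)^\ell .
\]
By (a) and Cauchy--Schwarz, $\E[(x_{n+\ell}/x_n)^\nu|\Gcal_n]\le C_\nu\ell^{C\nu}e^{-c_\nu\ell}$. This is at most $1/2$ for large $\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:remove}}
\label{app:remove}
\begin{proof}
As long as the responses worse than $y$ have total probability above $\delta$, prescribe the group $(y,y',\dots,y')$ with $y$ unmasked. Here $y'$ is the currently most likely worse response, so its probability exceeds $\delta/|\Ycal|$. For $N$ rounds, the probability of $y$ stays at least $\delta e^{-LN}$. Each prescribed round therefore has conditional probability bounded below in terms of $\delta$ and $N$. It suffices to show that the prescription must stop within $N$ rounds when $N$ is large.

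Suppose it lasts $N$ rounds, and take $p=1/N<\delta/|\Ycal|$. No $y'$ uses a rare token, and $y$ has advantage at least $\gamma$. By \eqref{eq:token}, rare logits fall by at most $C/N$ per round. By Lemma~\ref{lem:cons}(ii), each $\log Z_s$ rises by at most $C\log N$ in total. Each logit of $y$ thus rises by at most $C\log N+\log(1/\delta)$.

Let $(s,a)$ be the $k$th token of $y$, and let $N_k$ count the rounds in which $y'$ first differs from $y$ at position $k$. When the first difference is at a position at most $k$, the response $y'$ does not use $(s,a)$, and its advantage is nonpositive. Then \eqref{eq:set} and Assumption~\ref{ass:beta} give
\[
\Delta z_{s,a}\ge\frac\eta G(\gamma-G\zeta)\bigl(1-\pi(a|s)\bigr)\ge0 .
\]
When the first difference is exactly at $k$, we also have $1-\pi(a|s)\ge\delta/|\Ycal|$. In all other rounds, $\Delta z_{s,a}\ge-D$. Consequently,
\[
c_\delta N_k\le D\sum_{k'>k}N_{k'}+C_\delta\log N .
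\]
Backward induction on $k$ yields $N=\sum_kN_k\le C_\delta\log N$, which fails for large $N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:amp}}
\label{app:amp}
\begin{proof}
Relabel so that $n=0$, and fix $y$ with $r(y)>u$ and $\pi^{(0)}(y)\ge\kappa x_0/|\Ycal|$. While $x_j\le1/2$, prescribe the group $(y,y^\circ,\dots,y^\circ)$ for move $j$, with $y$ unmasked. Here $y^\circ$ is the currently most likely response of reward $u$, whose probability is at least $1/(2|\Ycal|)$. The prescribed move has conditional probability at least $c\,\pi^{(j)}(y)/x_j$.

We claim that after $j$ prescribed moves, every response $y'$ satisfies
\begin{equation}
\label{eq:ratio}
\frac{\pi^{(j)}(y')}{\pi^{(j)}(y)}\le C\Bigl(1+e^{-cj}\,\frac{\pi^{(0)}(y')}{\pi^{(0)}(y)}\Bigr).
\end{equation}
Let $p=e^{-\lambda}<1/(2|\Ycal|)$ be small. Until $p$ is fixed below, constants do not depend on it. By \eqref{eq:token}, the logit of a rare token of $y$ rises by at least $c_1=\eta\gamma/(2G)$ per move, and every other rare logit moves by at most $Cp$. Lemma~\ref{lem:cons}(ii) then shows that
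\begin{equation}
\label{eq:Zup}
\text{each $\log Z_s$ rises by at most $C(\lambda+pi)$ over any $i$ consecutive moves.}
\end{equation}

\emph{Probabilities of the tokens of $y$.} Call a token of $y$ \emph{dormant} if it is rare under all of $\pi^{(0)},\dots,\pi^{(j)}$. Its logit then gains at least $c_1j$, and its log-probability gains at least $c_1j-C(\lambda+pj)$.

Once a token of $y$ has been non-rare, its probability stays above $e^{-C_1\lambda}$ for a constant $C_1\ge1$. Indeed, after the last time it was non-rare, its log-probability loses at most $2D$ in one move. In the next $i$ moves it gains at least $c_1i-C(\lambda+pi)\ge-C\lambda$, provided $p$ is small.

\emph{Logits along $y$.} Let $(s,a)$ be a token of $y$ that first becomes non-rare at an index $i\le j$. Its logit does not fall before $i$. From $i$ on, Lemma~\ref{lem:cons}(i) applies at $s$ with threshold $e^{-C_1\lambda}$, because $a$ stays above that threshold. Therefore
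\[
z^{(j)}_{s,a}\ge\log Z_s^{(j)}-C_1\lambda\ge\log Z_s^{(i)}-C(\lambda+pj)\ge z^{(0)}_{s,a}-C(\lambda+pj).
\]
Next, let $(s,a')$ be a token not used by $y$. Its logit rises by at most $Cp$ per move until it first becomes non-rare. At that time it is within $\lambda$ of $\log Z_s$. By \eqref{eq:Zup}, its total rise is at most $C(\lambda+pj)$.

\emph{Proof of \eqref{eq:ratio}.} Suppose $y'\ne y$ leaves $y$ at the state $s$, taking $a'$ instead of $a$. If no token of $y$ from $s$ onward is dormant, the left side of \eqref{eq:ratio} is at most $1/\pi^{(j)}(y|s)\le e^{HC_1\lambda}$. Otherwise, write
\[
\log\frac{\pi(y')}{\pi(y)}=z_{s,a'}-z_{s,a}+\log\pi(y'|sa')-\log\pi(y|sa).
\]
The third term involves only states that $y$ does not visit, so by Lemma~\ref{lem:cons}(i) it rises by at most $C(\lambda+pj)$. The estimates above control the other terms, and a dormant token contributes $-c_1j$. The total change is at most $C(\lambda+pj)-c_1j$. Fixing $p$ small enough that also $Cp\le c_1/2$ proves \eqref{eq:ratio}.

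\emph{Conclusion.} Summing \eqref{eq:ratio} over the deviant responses, and then over all responses, gives
\[
\frac{x_j}{\pi^{(j)}(y)}\le C\Bigl(1+\frac{e^{-cj}}\kappa\Bigr),\qquad
\frac1{\pi^{(j)}(y)}\le C\Bigl(1+\frac{e^{-cj}}{\kappa x_0}\Bigr).
\]
Stop when $x_j>1/2$ or when $j=N:=\lceil c^{-1}\log(1/(\kappa x_0))\rceil$. In either case, $h_j\ge\pi^{(j)}(y)\ge c_\kappa$. For some $c_2\in(0,1)$ independent of $\kappa$, the prescription is followed until this time with probability at least
\[
\prod_{j<N}\frac{c_2}{1+e^{-cj}/\kappa}\ge c_\kappa x_0^\Lambda,\qquad \Lambda=c^{-1}\log(1/c_2).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conc}}
\label{app:conc}
\begin{proof}
Fix $u$, and let $E_u$ be the event that $u$ is the largest value with $\limsup_t\pi_t(r=u)>0$. These events cover the sample space, so it suffices to show that $x_n\to0$ almost surely on $E_u$.

On $E_u$ we have $h_n\to0$. Moreover, for every small $\delta$, some response of reward $u$ has probability at least $\delta$ infinitely often. Fix $t_0$, and consider the event that $\pi_{t'}(r<u)\le\delta$ for some $t'\ge t_0$. By Lemma~\ref{lem:remove}, its conditional probability is at least $c_\delta$ infinitely often. By L\'evy's zero--one law, it occurs. Hence $\liminf_nx_n=0$ almost surely on $E_u$.

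Take $\nu=\Lambda+1$, and let $\ell,\kappa$ be given by Lemma~\ref{lem:window}(b). With $c_\kappa$ from Lemma~\ref{lem:amp}, fix $n_0$ and let $T=\inf\{j\ge n_0:h_j\ge c_\kappa\}$. If $n_0\le n<T$ and $h_n>\kappa x_n$, that lemma gives
\[
\E[(T-n)^{-2}|\Gcal_n]\ge\frac{c_\kappa x_n^\Lambda}{C_\kappa^2(1+\log(1/x_n))^2}\ge cx_n^\nu,
\]
where $\infty^{-2}=0$. On every path, $\sum_{n_0\le n<T}(T-n)^{-2}\le2$. Hence $\sum_{n_0\le n<T}x_n^\nu\one\{h_n>\kappa x_n\}$ has finite expectation. On $E_u$ we have $T=\infty$ for some $n_0$, so
\begin{equation}
\label{eq:armed}
\sum_nx_n^\nu\one\{h_n>\kappa x_n\}<\infty\quad\text{almost surely on }E_u .
\end{equation}

Put $V_n=\min\{x_n,\kappa\}^\nu$. If $x_n>\kappa$, then $V_{n+\ell}\le V_n$. In the remaining cases, use Lemma~\ref{lem:window}(b) or the bound $x_{n+\ell}\le e^{L\ell}x_n$. This yields
\[
\E[V_{n+\ell}|\Gcal_n]\le V_n+e^{\nu L\ell}x_n^\nu\one\{h_n>\kappa x_n\}.
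\]
By \eqref{eq:armed} and Robbins--Siegmund, $(V_{k\ell})_k$ converges almost surely on $E_u$. Since $\log x_n$ has bounded increments and $\liminf_nx_n=0$, the limit is zero and $x_n\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:plateau}}
\label{app:plateau}
\begin{proof}
All limits below hold almost surely on the event $\pi_t(r=u)\to1$. Call a prefix \emph{promising} if it has a completion with reward above $u$. We show by backward induction that $\pi_t(r>u\,|\,s)\to1$ for every promising $s$. For the empty prefix this is a contradiction.

The claim is trivial for complete responses. Fix a promising state $s$, and let $A^*$ be the set of actions $a$ for which $sa$ is promising. By induction, it suffices to prove that $g=\pi_t(A^*|s)$ tends to $1$. We may assume $A^*\ne\Acal$.

\emph{Drift.} Let $B\subseteq\Acal\setminus A^*$ and $b=\pi_t(B|s)$. Condition on $i\in I_s$, and consider the term $\omega_i\hat A_i(\one\{a_i\in B\}-b)$ in \eqref{eq:set}. Independently of $y_i$, the other responses all have reward $u$ with probability $1-o(1)$. The complementary event contributes $o(1)b(1-b)$ to the mean. When the others all have reward $u$, there are three cases.
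\begin{itemize}
\item If $a_i\in B$, then $r(y_i)\le u$, and the term is nonpositive.
\item If $a_i\in A^*$ and $r(y_i)>u$, its conditional mean is at most $-q\gamma b$. By induction, this case has probability $(1-o(1))g$.
\item The remaining case has probability $1-g-b+o(1)g$, and the term is at most $Cb$.
\end{itemize}
The penalty term is at most $\zeta bg+\zeta b(1-g-b)$, and $\zeta<q\gamma$. Thus, for all large $t$ and all such $B$,
\begin{equation}
\label{eq:drift}
\E_t\Delta z_{s,B}\le\pi_t(s)\,b\,\bigl[-c_0g+C(1-g-b)\bigr]
\end{equation}
with a constant $c_0>0$.

\emph{The largest promising logit diverges.} Take $B=\Acal\setminus A^*$. By Lemma~\ref{lem:explore}, the partial sums $S_t$ of $\pi_t(s)g(1-g)$ diverge. The accumulated drift of $z_{s,B}$ is at most $-c_0S_t+O(1)$, and its martingale part is $o(S_t)$ by \eqref{eq:moment}. Hence $z_{s,B}\to-\infty$. Conservation gives $\max_{a\in A^*}z_{s,a}\to\infty$.

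\emph{The other logits are bounded above.} For $\delta\in(0,1]$, let $\psi(z)=e^{\delta z}/\delta$ for $z\le0$ and $\psi(z)=1/\delta+z$ for $z\ge0$. Then $0<\psi'\le1$, and for $|d|\le D$,
\[
\psi(z+d)-\psi(z)\le\psi'(z)(d+C\delta d^2).
\]
If $z>D$, the left side equals $d$.

Put $\Psi=\sum_{a\notin A^*}\psi(z_{s,a})$. In round $t$, split $\Acal\setminus A^*$ into the set $B$ of actions with $z_{s,a}>D$ and the remainder $B'$. Let $b$ and $b'$ be their probabilities. The previous step gives $b'=o(g)$. Apply \eqref{eq:drift} to $B$ and to each singleton in $B'$, and use \eqref{eq:moment} together with $g+b+b'=1$:
\[
\frac{\E_t\Delta\Psi}{\pi_t(s)}\le b(-c_0g+Cb')+\sum_{a\in B'}\psi'(z_{s,a})\,\pi_t(a|s)\bigl[-(c_0-C\delta)g+Cb+Cb'\bigr].
\]
Fix $\delta$ with $C\delta\le c_0/2$. For large $t$, the last bracket is at most $Cb$, so the right side is at most $b(-c_0g+2Cb')\le0$. By Robbins--Siegmund, $\Psi$ converges. The logits outside $A^*$ are therefore bounded above, and $g\to1$.
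\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}
\begin{proof}
Take $u=r^*$. Then $h_n=0$, and $\eps_t=x_n$ for $\tau_n<t\le\tau_{n+1}$. By Theorem~\ref{thm:global}, $x_n\to0$. Statements about large $n$ below hold almost surely.

\emph{Geometric decay in $n$.} Take $\ell,\kappa$ from Lemma~\ref{lem:window}(b) with $\nu=1$. For each $k_0$, the process
\[
2^kx_{k\ell}\,\one\{x_{k'\ell}\le\kappa\text{ for }k_0\le k'<k\},\qquad k\ge k_0,
\]
is a nonnegative supermartingale, hence almost surely bounded. For some $k_0$ its indicator never vanishes. Together with the bounded increments of $\log x_n$, this gives
\begin{equation}
\label{eq:geom}
cn\le\log(1/x_n)\le Cn\quad\text{for large }n.
\end{equation}

\emph{Uniform contraction.} Put $\lambda_n=\sqrt{\log n}$, $p_n=e^{-\lambda_n}$ and $\ell_n=\lceil\log^2n\rceil$. By \eqref{eq:geom}, the $\Gcal_n$-measurable condition $x_ne^{L\ell_n}\le p_n^H$ holds for large $n$. Under this condition, consider the $\ell_n$ moves starting at $n$. By \eqref{eq:irr}, at least $\lceil4\lambda_n\rceil$ of them are irregular with probability at most
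\[
(C\ell_np_n)^{\lceil4\lambda_n\rceil}\le n^{-2}\quad\text{for large }n.
\]
By Azuma's inequality, fewer than $q\ell_n/2$ are effective with probability at most $e^{-q^2\ell_n/8}$. Both bounds are summable. For large $n$, Lemma~\ref{lem:window}(a) thus gives $x_{n+\ell_n}\le e^{-c\ell_n}x_n$, and it bounds any increase inside the window by the factor $e^{C\lambda_n}$. Concatenating windows, we find a random $n_0$ such that
\begin{equation}
\label{eq:chain}
x_n/x_i\le\exp\bigl(C\lambda_n-c(n-i-\ell_n)_+\bigr),\qquad n_0\le i\le n .
\end{equation}

\emph{Upper bound.} The geometric tail and Borel--Cantelli give $W_i\le3(\log i)/x_i$ for large $i$. Hence, for $\tau_n<t\le\tau_{n+1}$,
\[
t\eps_t\le x_n\sum_{i\le n}W_i\le o(1)+3(\log n)\,e^{C\lambda_n}(\ell_n+C)=e^{O(\lambda_n)} .
\]

\emph{Lower bound.} We have $\Pr(W_i\le p_n/x_i|\Gcal_i)\le Gp_n$. This event occurs for all $i$ with $n-\lceil4\lambda_n\rceil\le i<n$ with probability at most $(Gp_n)^{\lceil4\lambda_n\rceil}$, which is summable. For large $n$, one such $i$ therefore satisfies
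\[
t\eps_t\ge x_nW_i\ge p_n\,x_n/x_i\ge p_ne^{-L\lceil4\lambda_n\rceil}\ge e^{-C\lambda_n}.
\]
These two bounds and \eqref{eq:geom} show that $\log t=\Theta(n)$, so $\log\log t=\log n+O(1)$. This proves the upper bound on the limit superior. It also proves the count of suboptimal responses, since each move contains between $1$ and $G$ of them.

\emph{Sharpness.} For large $k$, let $n=k^2$, $\ell=\lfloor\sqrt{(\log n)/(2L+4)}\rfloor$ and $p=1/\ell$. The windows $[n,n+\ell)$ are disjoint, and $x_ne^{L\ell}\le p^H$ eventually holds. Under this condition, each move $j$ in the window has $W_j\le\lceil1/x_n\rceil$ with conditional probability at least $1-e^{-x_j/x_n}\ge e^{-L\ell}/2$. Given the wait, it is regular and effective with probability at least $q/2$, by \eqref{eq:irr} and Assumption~\ref{ass:mask}. All $\ell$ moves have these three properties with conditional probability at least
\[
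(qe^{-L\ell}/4)^\ell\ge e^{-(L+2)\ell^2}\ge1/k .
\]
By conditional Borel--Cantelli, this happens for infinitely many $k$.

Let $X_n=(\tau_n+1)x_n$, which is the value of $t\eps_t$ at $t=\tau_n+1$. In such a window, Lemma~\ref{lem:window}(a) gives $x_{n+\ell}\le e^{-c\ell}x_n$ for large $\ell$, and hence $X_{n+\ell}\le e^{-c\ell}(X_n+2\ell)$. Either $X_n\ge e^{c\ell/2}$ or $X_{n+\ell}\le2e^{-c\ell/2}$. This proves the lower bound on the limit superior.

\emph{Reward gap and gradient.} Since $\Ycal$ is finite, $r^*-J(\theta_t)=\Theta(\eps_t)$. The identity $\nabla J=\sum_y(r(y)-r^*)\pi(y)\nabla\log\pi(y)$ gives $\|\nabla J(\theta_t)\|\le C\eps_t$. For the converse we use the gradient-domination argument of \cite{mei20}. With $V(s)=\E_\pi[r|s]$, we have $\partial J/\partial z_{s,a}=\pi(sa)(V(sa)-V(s))$. Along the most likely optimal response, the differences $V(sa)-V(s)$ sum to $r^*-J$, and $\pi_t(sa)\ge(1-\eps_t)/|\Ycal|$. Thus $\|\nabla J(\theta_t)\|\ge c\eps_t$ for large $t$.
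\end{proof}

\subsection{Proof of Theorem~\ref{thm:envelope}}
\label{app:envelope}
\begin{proof}
Keep the notation of the preceding proof, and put $U_n=Gx_nW_n$.

\emph{Lower bound.} For $\delta\in(0,1)$,
\[
\Pr\bigl(U_n>(1-\delta)\log n\,\big|\,\Gcal_n\bigr)\ge(1-x_n)^{(1-\delta)(\log n)/x_n}=n^{-(1-\delta)(1+o(1))}.
\]
The sum diverges, so these events occur infinitely often. At $t=\tau_{n+1}$ we have $Gt\eps_t\ge U_n$. The first limit superior is therefore at least $1$. Neither additional hypothesis was used.

\emph{Near monotonicity.} Since $\sum_nx_n<\infty$, every sufficiently late move has exactly one deviant response. Let $(s,a^*)$ be a token of the unique optimal response. Every token $(s,a)$ with $a\ne a^*$ has probability at most $x_n$, and only the deviant response can use it. Hence $\Delta z_{s,a}\le Cx_n$ by \eqref{eq:token}, and $\Delta z_{s,a^*}\ge-Cx_n$ by conservation.

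The odds $o_s=\sum_{a\ne a^*}e^{z_{s,a}-z_{s,a^*}}$ thus grow by a factor of at most $e^{Cx_n}$ in move $n$. Along the optimal response, $1-x_n=\prod_s(1+o_s)^{-1}$, so $x_n\sim\sum_so_s$. Consequently,
\begin{equation}
\label{eq:mono}
\sup_{j\ge i}x_j/x_i\to1\quad\text{as }i\to\infty .
\end{equation}

\emph{Upper bound.} For $\tau_n<t\le\tau_{n+1}$,
\[
Gt\eps_t\le\sum_{i\le n}(x_n/x_i)\,U_i .
\]
Put $k_n=\lceil(\log n)^{3/4}\rceil$. Since $q=1$, every move is effective. The uniform contraction argument then also applies to windows of length $k_n$, and gives $x_{n+k_n}\le e^{-ck_n}x_n$ for large $n$. With \eqref{eq:mono}, it follows that $x_n/x_i\le4e^{-ck_n/2}$ for all large $i\le n-k_n$.

Recall that $U_i\le3G\log i$ eventually. The terms with $k_n\le n-i\le2\ell_n$ therefore sum to $o(1)$. So do the terms with $n-i>2\ell_n$, by \eqref{eq:chain} and $x_n\to0$.

For the last $k_n$ terms, $\Pr(U_i>y|\Gcal_i)\le e^{G-y}$ implies $\E[e^{\alpha U_i}|\Gcal_i]\le C_\alpha$ for $0<\alpha<1$. Thus
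\[
\Pr\Bigl(\sum_{n-k_n<i\le n}U_i>(1+\delta)\log n\Bigr)\le C_\alpha^{k_n}\,n^{-\alpha(1+\delta)} .
\]
This is summable when $\alpha(1+\delta)>1$, because $k_n=o(\log n)$. By \eqref{eq:mono}, the first limit superior is at most $1+\delta$ for every $\delta>0$.

\emph{Entropy.} Uniqueness of the optimal response gives
\[
\eps_t\log(1/\eps_t)\le\Hcal_t\le\eps_t\log(1/\eps_t)+\eps_t(1+\log|\Ycal|).
\]
By Theorem~\ref{thm:rate}, $\log(1/\eps_t)\sim\log t$. Both entropy statements follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trap}}
\label{app:trap}
\begin{proof}
Here $\gamma=q=1$ and $\xi=e^{2\eta}-1<3\eta$. If $\beta\le1/(6\eta)$, then $\zeta<1/2$, and Theorem~\ref{thm:global} applies.

For the second claim, let $d$ be the logit of the correct action minus the other logit. Then $J=\phi(d)$, where $\phi(d)=1/(1+e^{-d})$. Only mixed groups change $d$, and their advantages are $\pm1$. The first step adds $\eta$ to $d$. After the second step, \eqref{eq:update} gives
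\[
d^+=d+\eta\Bigl[1+\frac{\phi'(d+\eta)}{\phi'(d)}-\beta\bigl(\phi(d+\eta)-\phi(d)\bigr)\Bigr].
\]
The ratio is at most $e^\eta<2$, so $d^+\le d+3\eta$ always. If $d\in[-3\eta,0]$, then $\phi'\ge\phi'(3/4)>1/5$ on $[d,d+\eta]$, and $\eta\beta\ge15$ gives $d^+\le d$. The half-line $d\le0$ is therefore invariant.
\end{proof}

\end{document}
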